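# A sharp annotation threshold for ground-truth-free validation of uncertainty scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric for uncertainty scores is legitimate if it is computed from test data alone and its expectation is maximized exactly by the scores that rank inputs as an unobserved ground truth does. Such metrics are known for a few special ground truths. This paper determines what it costs to have one for every continuous ground truth. Suppose that a test input may receive $k$ or more labels with probability at most $\tau(k)$. With three or more classes, all continuous ground truths have legitimate metrics if and only if
$$\sum_{k\ge1}k^{-3/2}\sqrt{\log(1/\tau(k))}<\infty .$$
The Bayes error alone forces this condition, and for regular $\tau$ so does Shannon entropy. Hence $1+\delta$ labels per input on average are enough, while no fixed, Poisson or geometric number of labels is, whatever the size of the test set. We also bound from both sides how strongly misrankings can be penalized.

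## 1 INTRODUCTION

Uncertainty quantification (UQ) methods attach a score $s(x)$ to each input of a classifier. The quantity that the score should track depends on the conditional label distribution $\pi(x)$, which test sets do not contain. Pignet, Regniez and Klein (2025) proposed to accept a metric as legitimate when it uses only test data and yet is maximized by the scorings that rank inputs as a ground truth does. In binary classification, they tied UQ-AUC to the misclassification probability and UQ-C-index to the softmax mass placed off the Bayes label.

Many UQ methods aim at other targets, namely the aleatoric and epistemic parts of the risk. Let $\Delta$ be the probability simplex on $K$ classes. Fix a model with positive softmax output $\hat\pi$ and predicted label $\hat y$. With $p=\pi(x)$, the four **standard ground truths** are:

| loss | aleatoric | epistemic |
|---|---|---|
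| 0-1 | Bayes error $1-\max_y p_y$ | regret $\max_y p_y-p_{\hat y(x)}$ |
| logarithmic | entropy $H(p)$ | divergence $\mathrm{KL}(p\Vert\hat\pi(x))$ |

The usual way to evaluate against such targets is to collect many labels per input and treat their frequencies as $\pi(x)$. We ask how much annotation exact legitimacy requires. The answer depends on the tail of the number of labels per input, and not on its mean. Our contributions are as follows.

- We give a necessary and sufficient condition on this tail for every continuous ground truth to have a legitimate metric. One non-adaptive annotation scheme then serves all ground truths, models and scorings.
- We prove that the condition is necessary even for adaptive annotation, and even for biased root-$n$ estimation of concordance indices.
- We bound the best possible penalty on misranked pairs from above and below. For Lipschitz ground truths, $1+\delta$ labels per input give a nearly linear penalty.
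- We show that, for regular budgets below the threshold, a metric maximized by a standard ground truth cannot tell any two rankings apart.
- We obtain the same threshold for strictly unbiased tests and for Bernoulli factories.

### 1.1 Scope

**Legitimacy is required on a finite test set.** As with proper scoring rules, it concerns the expectation of a statistic on $n$ inputs, for an arbitrary fixed $n$. The negative results also cover population concordance indices. They do not address other functionals of the infinite-sample law.

**The cost is counted in labels.** Repeated labels of $x$ are independent draws from $\pi(x)$. Our metrics are explicit, but we make no claim about computational efficiency.

## 2 LOCATING THE THRESHOLD FOR LEGITIMATE UQ EVALUATION

### 2.1 Ground truths, metrics and budgets

Let $\mathcal X$ be an infinite standard Borel space. A **ground truth** is a function $g:\mathcal X\times\Delta\to\mathbb R$ that is measurable in $x$ and continuous in $p$. Its dependence on $x$ may involve the model in any way. Write $G(x)=g(x,\pi(x))$. For independent inputs $X,X'$, put
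$$d_\varepsilon(s)=P\big(G(X')-G(X)>\varepsilon,\ s(X')\le s(X)\big).$$
A scoring is **concordant** if $d_0(s)=0$. Pairs tied by $G$ may be ordered freely.

A **metric** is a possibly randomized procedure that receives $s$ and $n$ i.i.d. test inputs. It requests labels one at a time, adaptively if it wishes, using $N_i$ labels on the $i$-th input. It returns a number $T$, with $ET^2$ bounded uniformly over distributions and scorings. Write $M(s)=ET$.

The metric is **proper** for $g$ if, under every data distribution, all concordant scorings maximize $M$. It is **legitimate** if in addition no other scoring does. For example, UQ-AUC with ties counted one half is an increasing affine function of the mean of
$$\operatorname{sgn}\big(s(X')-s(X)\big)\big(\mathbf 1_{Y'\ne\hat y(X')}-\mathbf 1_{Y\ne\hat y(X)}\big).$$

A **budget** is a non-increasing sequence $\tau$ with $\tau(1)=1$ and $\tau(k)\to0$. A procedure is **within** $\tau$ if $P(N_i\ge k)\le\tau(k)$ for all $i,k$, distributions and scorings. With $\log(1/0)=\infty$, define
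$$I(\tau)=\sum_{k\ge1}\frac{\sqrt{\log(1/\tau(k))}}{k^{3/2}} .$$

Metrics can also be defined at the population level. For a ground truth $g(p)$ that does not depend on $x$, a **concordance index** is a quantity
$$\kappa_\omega(s)=E\big[\operatorname{sgn}(s(X')-s(X))\,\omega(\pi(X),\pi(X'))\big],$$
where $\omega$ is bounded and Borel and $\operatorname{sgn}\omega(p,q)=\operatorname{sgn}(g(q)-g(p))$. The index is **root-$n$ estimable** within $\tau$ if, for some $C$ and every $n\ge2$, a procedure on $n$ inputs within $\tau$ achieves $E(T-\kappa_\omega(s))^2\le C/n$ for all distributions and scorings. Bias is allowed.

### 2.2 Checking whether a budget is sufficient

**Theorem 2.1 (Threshold).** *Let $K\ge3$ and let $\tau$ be any budget. The following are equivalent.*

- *(a) $I(\tau)<\infty$.*
- *(b) Every ground truth has a legitimate metric within $\tau$.*
- *(c) The Bayes error has a legitimate metric within $\tau$.*
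- *(d) The regret has a legitimate metric within $\tau$.*
- *(e) Some concordance index of the Bayes error is root-$n$ estimable within $\tau$.*

*The implication (a)$\Rightarrow$(b) also holds for $K=2$. The metric can be chosen with $n=2$ and $|T|\le1$, both inputs receiving the same number $N$ of labels, where $P(N\ge k)=\tau(k)$ and $N$ is independent of everything else.*

Sufficiency is proved in Appendix B and necessity in Appendix C. On a larger test set one averages $T$ over disjoint pairs, and Hoeffding's inequality gives confidence intervals.

For $\delta\in(0,1]$, the budget $\tau(k)=\frac\delta2e^{-\sqrt k}$, $k\ge2$, satisfies (a) and costs at most $1+\delta$ labels per input. A budget of one million labels for every input does not satisfy (a).

### 2.3 Measuring how strongly misrankings are penalized

For integers $j,J\ge1$, define
$$m_j=\max\{k:\tau(k)\ge e^{-j}\},\qquad R(J)=\sum_{i\ge1}\frac1{\sqrt{i\,m_{J+i}}}.$$
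We have $R(J)<\infty$ exactly when $I(\tau)<\infty$, and then $R(J)\to0$ (Lemma A.1). Roughly, $R(J)$ is the smallest ground-truth gap that can always be charged a penalty of $e^{-\Theta(J)}$.

**Theorem 2.2 (Sensitivity).** *There are absolute constants $c,C>0$ such that, if $I(\tau)<\infty$, the following hold for all $J\ge J_0(\tau)$.*

*(i) Let $g$ be $\Lambda$-Lipschitz in $p$ for the sup norm. The metric of Theorem 2.1 satisfies, for all distributions and scorings,*
$$M(G)-M(s)\ \ge\ \frac{e^{-J}}{50J^2}\;d_{C\Lambda KR(J)}(s).$$

*(ii) Let $K\ge3$ and let $g$ be the Bayes error or the regret. For every legitimate metric on $n$ inputs within $\tau$ with $ET^2\le1$, there are a distribution and a scoring such that*
$$d_{cR(J)/\sqrt n}(s)=\tfrac14\qquad\text{and}\qquad M(G)-M(s)\le4\sqrt n\,e^{-J/4}.$$

The two parts are proved in Appendices B and C.

Pignet et al. (2025) compare their metrics experimentally with the Kendall coefficient, which needs the ground truth:
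$$\kappa(s;G)=E\big[\operatorname{sgn}(s(X')-s(X))\operatorname{sgn}(G(X')-G(X))\big].$$
Legitimate metrics can provably approach such oracles.

**Theorem 2.3 (Approaching the oracle).**

*(i) Let $I(\tau)<\infty$, and let the functions $g(x,\cdot)$ share a modulus of continuity. For each $\varepsilon>0$, some bounded legitimate metric within $\tau$ satisfies, for all distributions and scorings,*
$$|M(s)-\kappa(s;G)|\le P\big(0<|G(X')-G(X)|\le\varepsilon\big).$$

*(ii) Let $g$ be $\Lambda$-Lipschitz and $\delta\in(0,1]$. Some legitimate metric with $n=2$, $EN_i\le1+\delta$ and $ET^2\le1/\delta$ satisfies*
$$M(G)-M(s)\ \ge\ c\,E\Big[\frac{\eta}{\log^3(e/\eta)}\,\mathbf 1_{G(X)<G(X'),\ s(X)\ge s(X')}\Big],$$
*where $\eta=\min\{1,|G(X')-G(X)|/(\Lambda K)\}$ and $c>0$ is absolute.*

Appendix B contains the proof. In (ii), each misranked pair is charged in proportion to its gap, up to a logarithmic factor.

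### 2.4 Checking what remains below the threshold

Call a budget **regular** if $\sup_j m_{2j}/m_j<\infty$. Bounded, Poisson and geometric budgets are regular. So are those with $\log(1/\tau(k))\asymp k/\log^bk$.

**Theorem 2.4 (Proper metrics are blind).** *Let $K\ge3$, let $\tau$ be regular with $I(\tau)=\infty$, and let $g$ be any of the four standard ground truths. If a metric within $\tau$ is proper for $g$, then under every distribution supported on finitely many inputs, all scorings without ties on the support have the same value of $M$.*

See Appendix D for the proof. Such a metric gives the same expected value to the correct ranking and to its reverse. In particular, for regular budgets, $I(\tau)<\infty$ is also the exact condition for entropy and for divergence.

## 3 RELATED WORK

Pignet et al. (2025) build on the analysis of pairwise ranking by Clémençon et al. (2008). Byrne (2016) studies when the empirical AUC is proper. These works take a class of metrics and identify its maximizers, whereas we start from an arbitrary ground truth. Recent evaluations of epistemic scores use annotator distributions (Paplhám et al., 2026) or oracle uncertainties (Wizgall et al., 2026) as their reference.

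Bengs et al. (2023) prove negative results for second-order scoring rules based on one label. Pairs of labels (Johnson et al., 2024) and $k$-tuples of labels (Ahdritz et al., 2025) give access to polynomial functions of $\pi(x)$, and hence to approximations of other functions. Casalaina-Martin et al. (2017) show that properties identifiable from a fixed number of observations have algebraic level sets. The number of labels is fixed in all these works.

Our proofs borrow several ideas:

- randomized truncation (Rhee and Glynn, 2015) and the Poisson estimator (Beskos et al., 2006);
- infinite convolutions of uniform densities (Hörmander, 1990, §1.3);
- propagation of smallness for well-approximable functions, going back to Bernstein and Beurling (see Borichev et al., 2004);
- the obstruction that a corner poses to unbiased tests (Lehmann, 1952);
- the duality between two-point bounds and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

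### 3.1 Comparison with unbiased tests and Bernoulli factories

The mathematically closest results concern a single distribution. A level-$\alpha$ test is strictly unbiased if its power exceeds $\alpha$ at every alternative. McCormack (2025) shows that, at fixed sample size, a closed multinomial hypothesis has such a test only if it is a sublevel set of one polynomial.

A Bernoulli factory uses tosses of a $p$-coin, and here auxiliary randomness, to simulate an $f(p)$-coin. Exponential running-time tails correspond to analytic $f$ (Nacu and Peres, 2005), and polynomial tails to Hölder classes (Holtz et al., 2011). By the latter result, a function with a kink cannot be simulated with tails $O(k^{-3/2})$. Theorem 2.1 therefore does not follow from simulating the ground truth itself.

Our arguments locate the exact tail at which the rigidity found by McCormack and by Nacu and Peres ends.

**Corollary 3.1.** *Consider procedures whose sample size satisfies $P_p(N\ge k)\le\tau(k)$ for all $p$ and $k$. Fix $K\ge3$ and $\alpha\in(0,1)$. Each of the following is equivalent to $I(\tau)<\infty$.*

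*(i) Every nonempty closed hypothesis $\mathcal H\subset\Delta$ has a strictly unbiased level-$\alpha$ test.*

*(ii) Some Bernoulli factory simulates a function that is constant on $[0,\frac12]$ but not on $[0,1]$.*

The proof is in Appendix E.

## 4 ILLUSTRATIONS

The table applies Theorems 2.1 and 2.2 to the Bayes error, for fixed $K\ge3$ and $n\ge2$. The last column is the largest factor $\chi(\varepsilon)$ for which a legitimate metric with $ET^2\le1$ guarantees $M(G)-M(s)\ge\chi(\varepsilon)d_\varepsilon(s)$, as $\varepsilon\to0$.

| $\tau(k)$ for large $k$ | order of $R(J)$ | $\chi(\varepsilon)$ |
|---|---|---|
| zero, Poisson or geometric | $\infty$ | no legitimate metric |
| $\exp(-k/\log^bk)$, $b\le2$ | $\infty$ | no legitimate metric |
| $\exp(-k/\log^bk)$, $b>2$ | $(\log J)^{1-b/2}$ | $\exp(-\exp\Theta(\varepsilon^{-2/(b-2)}))$ |
| $\exp(-k^a)$, $0<a<1$ | $J^{-(1-a)/(2a)}$ | $\exp(-\Theta(\varepsilon^{-2a/(1-a)}))$ |
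| $k^{-a}$, $a>0$ | $e^{-J/(2a)}$ | $\varepsilon^{\Theta(1)}$ |

Near the threshold, legitimate metrics exist but barely notice small misrankings. Polynomial tails are the natural choice in practice.

## 5 CONCLUSION

Every continuous notion of uncertainty can be validated without ground truth, at an average cost arbitrarily close to one label per input. The extra labels must be spread unevenly, and $I(\tau)<\infty$ says exactly how unevenly. Two questions remain open: the exact condition for entropy under irregular budgets, and the optimal dependence of the penalty on the number of classes.

# Supplementary Materials

## A ELEMENTARY FACTS ON BUDGETS

Write $\rho=\log(1/\tau)$. Unmarked norms of functions are sup norms.

**Lemma A.1.**

*(i) The quantities $I(\tau)$, $\sum_j(jm_j)^{-1/2}$ and $R(J)$, $J\ge1$, are all finite or all infinite.*

*(ii) If they are finite, then $\rho(k)=o(k)$, $m_j/j\to\infty$ and $R(J)\downarrow0$.*

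*(iii) $R(J)\le2\sum_{l\ge0}\sqrt{2^lJ/m_{2^lJ}}$.*

*Proof.* (i) We have $m_j^{-1/2}\asymp\sum_{k>m_j}k^{-3/2}$, and $k>m_j$ if and only if $j<\rho(k)$. Hence
$$\sum_j(jm_j)^{-1/2}\asymp\sum_kk^{-3/2}\sum_{1\le j<\rho(k)}j^{-1/2}.$$
The inner sum is $2\sqrt{\rho(k)}+O(1)$. Moreover $\sum_{j>J}(jm_j)^{-1/2}\le R(J)\le\sum_j(jm_j)^{-1/2}$.

(ii) The tail of the series $I(\tau)$ starting at $k$ is at least $2\sqrt{\rho(k)/k}$, so $\rho(k)=o(k)$. For each fixed integer $A$ we then have $\rho(Aj)\le j$, that is $m_j\ge Aj$, for large $j$. Dominated convergence gives $R(J)\downarrow0$.

(iii) Group the terms with $2^lJ<J+i\le2^{l+1}J$. In this group $m_{J+i}\ge m_{2^lJ}$ and $\sum i^{-1/2}\le2\sqrt{2^lJ}$. ∎

When $I(\tau)<\infty$, we fix $J_0\ge14$ such that $R(J_0)\le1$, $m_j\ge30j$ for $j\ge J_0$, and $\tau(k)\ge e^{-k}$ for $k>m_{J_0}$.

## B PROOF OF THE POSITIVE RESULTS

Assume $I(\tau)<\infty$. The plan is to reproduce, in expectation, an oracle that reveals two label distributions with an error that is *surely* small.

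### B.1 Intermediate results

Let $Y_l\sim p$ and $Y'_l\sim q$ be independent labels. An **expansion** of $f:\Delta^2\to\mathbb R$ is a sequence $t=(t_k)_{k\ge0}$, with $t_k$ a function of the first $k$ label pairs, such that $f(p,q)=\sum_kEt_k$ for all $p,q$. With $\tau(0)=1$, put
$$\|t\|_\tau=\sum_k\|t_k\|/\tau(k).$$
If $\|t\|_\tau<\infty$ and $N$ is independent of the labels with $P(N\ge k)=\tau(k)$, then
$$W=\sum_{k\le N}\frac{t_k}{\tau(k)}\quad\text{satisfies}\quad EW=f(p,q),\qquad|W|\le\|t\|_\tau.\tag{1}$$

Let $\mathcal B_r$ be the space of bounded continuous functions on $\mathbb R^{2K}$ with Fourier transform supported in $[-r,r]^{2K}$. Its elements are entire. By Bernstein's inequality, each first partial derivative of $h\in\mathcal B_r$ lies in $\mathcal B_r$ and has norm at most $r\|h\|$.

**Lemma B.1.** *Let $J\ge J_0$, $i\ge1$ and $r_i=\sqrt{i\,m_{J+i}/60}$. Every $h\in\mathcal B_{r_i}$ has an expansion with $\|t\|_\tau\le2e^{J+2i}\|h\|$.*

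*Proof.* Put $m=m_{J+i}$ and $\lambda=m/30$. Then $\lambda\ge i$ and $2r_i^2=i\lambda$. Let $v_l\in\mathbb R^{2K}$ concatenate the one-hot encodings of $Y_l$ and $Y'_l$, so that $Ev_l=z:=(p,q)$. Define
$$t_k=e^{-\lambda}\frac{\lambda^k}{k!}\Big[\prod_{l=1}^k\big(1+\lambda^{-1}\partial_{v_l}\big)h\Big](0).$$
By independence, the operator has mean $(1+\lambda^{-1}\partial_z)^k$. Expanding and summing the absolutely convergent series gives
$$\sum_kEt_k=\sum_{a\ge0}\frac{\partial_z^ah(0)}{a!}=h(z).$$

For any $\tilde h\in\mathcal B_{r_i}$, Taylor's formula shows that $(1+\lambda^{-1}\partial_{v_l})\tilde h$ differs from the translate $\tilde h(\cdot+v_l/\lambda)$ by at most
$$\frac{\|\partial_{v_l}^2\tilde h\|}{2\lambda^2}\le\frac{2r_i^2}{\lambda^2}\|\tilde h\|=\frac i\lambda\|\tilde h\|.$$
Each factor therefore has operator norm at most $1+i/\lambda$, and
$$\|t_k\|\le e^{-\lambda}\frac{(\lambda+i)^k}{k!}\|h\|.$$

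For $k\le m$ we have $\tau(k)\ge e^{-J-i}$, so these terms contribute at most $e^{J+2i}\|h\|$ to $\|t\|_\tau$. For $k>m$, use $\tau(k)\ge e^{-k}$, $k!\ge(k/e)^k$ and $\lambda+i\le m/15$. These terms contribute at most $\sum_{k\ge1}(e^2/15)^k\|h\|\le\|h\|$. ∎

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for each $J\ge J_0$, some random vector $\xi\in\mathbb R^{2K}$ satisfies $\|\xi\|_\infty\le\varepsilon_J:=C_1KR(J)$ and has the following property. For every Borel $F:\mathbb R^{2K}\to[-1,1]$, the function $f(z)=EF(z+\xi)$ has an expansion with $\|t\|_\tau\le50e^J$.*

*Proof.* Let $\psi$ be the probability density proportional to $(\sin(w/4)/w)^4$. Its Fourier transform is supported in $[-1,1]$, and $c_1=\int|w|\psi(w)\,dw$ is finite. Let $\Phi_r$ be convolution with $\prod_{a=1}^{2K}r\psi(rw_a)$. It maps bounded functions into $\mathcal B_r$.

Put $a_i=2Ke^3c_1/r_i$. Let the $\xi_i$ be independent and uniform on $[-a_i,a_i]^{2K}$, and let $\xi=\sum_i\xi_i$. Then $\|\xi\|_\infty\le\sum_ia_i=C_1KR(J)$, with $C_1=2\sqrt{60}\,e^3c_1$.

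Let $U_l$ be convolution with the density of $\xi_l$. Translating this density by $w$ changes it by at most $\|w\|_1/a_l$ in $L^1$. Averaging over the kernel of $\Phi_{r_i}$ gives, for $l\le i$,
$$\|(\mathrm{Id}-\Phi_{r_i})U_l\|_{\infty\to\infty}\le\frac{2Kc_1}{r_ia_l}\le e^{-3}.$$

Define $h_0=0$ and $h_i=f-(\mathrm{Id}-\Phi_{r_i})^if$. The function $h_i$ is in the range of $\Phi_{r_i}$, so $h_i\in\mathcal B_{r_i}$. We can write $f=U_1\cdots U_iF_i$ with $\|F_i\|\le1$. Convolutions commute, so $\|f-h_i\|\le e^{-3i}$.

Thus $f=\sum_{i\ge1}(h_i-h_{i-1})$, where the $i$-th term lies in $\mathcal B_{r_i}$ and has norm at most $2e^{3-3i}$. Adding the expansions of Lemma B.1 gives
$$\|t\|_\tau\le\sum_{i\ge1}4e^{J+3-i}<50e^J.\qquad∎$$

The expansion is obtained by integrating $F$ against fixed kernels. It is therefore measurable in any parameters on which $F$ depends jointly measurably.

### B.2 Main proof

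**Theorem 2.1, (a)$\Rightarrow$(b).** For $u\in\mathbb R^K$, let $\overline g_J(x,u)$ and $\underline g_J(x,u)$ be the supremum and infimum of $g(x,\cdot)$ on
$$\{p\in\Delta:\|p-u\|_\infty<2\varepsilon_J\}.$$
Rational points suffice, so both functions are jointly measurable. Given $x,x'$, define
$$F_J(u,u')=\mathbf 1\{\overline g_J(x,u)<\underline g_J(x',u')\}-\mathbf 1\{\overline g_J(x',u')<\underline g_J(x,u)\},$$
with $F_J=0$ if either set is empty. Let $f_J(p,q)=EF_J((p,q)+\xi)$ be given by Lemma B.2, and put $\sigma=\operatorname{sgn}(g(x',q)-g(x,p))$.

At $(u,u')=(p,q)+\xi$, the two sets contain $p$ and $q$ respectively. So $F_J$ takes only the values $0$ and $\sigma$ there, and $f_J(p,q)$ lies between $0$ and $\sigma$. The sets also lie within $3\varepsilon_J$ of $p$ and $q$. By continuity, $f_J(p,q)=\sigma$ for all large $J$.

It follows that
$$\omega=\sum_{J\ge J_0}c_Jf_J,\qquad c_J=\frac{e^{-J}}{50J^2},$$
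has exactly the sign $\sigma$. It has an expansion with $\|t\|_\tau\le\sum_{J\ge J_0}J^{-2}\le1$. Take $W$ from (1), with $(x,x')=(X,X')$, and set
$$T=\operatorname{sgn}(s(X')-s(X))\,W.$$
Then $|T|\le1$ and $M(s)=E[\operatorname{sgn}(s(X')-s(X))\,\omega]\le E|\omega|$. Concordant scorings attain equality. In general,
$$M(G)-M(s)\ge E\big[|\omega|\,\mathbf 1_{G(X)<G(X'),\,s(X)\ge s(X')}\big],\tag{2}$$
which is positive unless $s$ is concordant. This proves (b), and hence (c) and (d).

**Theorem 2.1, (a)$\Rightarrow$(e).** For the Bayes error, $\omega$ does not depend on $x,x'$, so $M=\kappa_\omega$. Average $T$ over $\lfloor n/2\rfloor$ independent pairs.

**Theorem 2.2(i).** If $|g(x',q)-g(x,p)|>6\Lambda\varepsilon_J$, then $f_J=\sigma$ and so $|\omega|\ge c_J$. Apply (2).

**Theorem 2.3(i).** Choose $J_1\ge J_0$ such that $f_J=\sigma$ for all $J\ge J_1$ whenever the gap exceeds $\varepsilon$. Use
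$$\omega=\sum_{J\ge J_1}c_Jf_J\Big/\sum_{J\ge J_1}c_J.$$
This function has sign $\sigma$ and modulus at most $1$. It equals $\sigma$ when the gap is zero or exceeds $\varepsilon$, which gives the bound.

**Theorem 2.3(ii).** Build the expansion $t$ of $\omega$ for the budget $\tau_0(k)=1/(\sqrt{3k}\log k)$, $k\ge2$. Form $W$ as in (1), but with the budget $\tau(k)=\delta\tau_0(k)^2$, $k\ge2$.

Since $\sum_{k\ge2}1/(k\log^2k)<3$, we have $EN\le1+\delta$. Conditionally on the inputs, Minkowski's inequality gives
$$(EW^2)^{1/2}\le\sum_k\frac{\|t_k\|}{\sqrt{\tau(k)}}\le\delta^{-1/2}\|t\|_{\tau_0}\le\delta^{-1/2}.$$
The mean of $W$ is still $\omega$, because $\sum_k\|t_k\|<\infty$.

For $\tau_0$ we have $m_j^{-1/2}\asymp je^{-j}$, so $6\varepsilon_J\le C_2KJe^{-J}$ with $C_2$ absolute. For a pair with $\eta>0$, take the least $J\ge J_0$ such that $C_2Je^{-J}<\eta$. Then $Je^{-J}\gtrsim\eta$ and $J\lesssim\log(e/\eta)$. Hence $|\omega|\ge c_J\gtrsim\eta/\log^3(e/\eta)$, and (2) concludes the proof. ∎

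## C PROOF OF NECESSITY IN THEOREM 2.1 AND OF THEOREM 2.2(ii)

We rescale metrics so that $ET^2\le1$.

### C.1 Intermediate results

Say that $f:\Delta^L\to\mathbb R$ belongs to $\mathcal Q(n,B)$ if the following holds for every $j\ge1$. There is a function $t_j$ of $nm_j$ independent labels from each of $p_1,\dots,p_L$, with mean $f_j(p_1,\dots,p_L)$, such that
$$\|t_j\|\le Be^j,\qquad\|f-f_j\|\le Be^{-j/2}.$$
Each $f_j$ is a polynomial, so $f$ is continuous. Fixing some of the arguments preserves the class.

**Lemma C.1.** *Fix a metric on $n$ inputs within $\tau$, a scoring $s$, and an input distribution on $\{x_1,\dots,x_L\}$. As a function of $(\pi(x_1),\dots,\pi(x_L))$, $M(s)$ belongs to $\mathcal Q(n,2\sqrt n)$.*

*Proof.* Give each $x_l$ an infinite tape of labels, read in order whenever a test input equal to $x_l$ is annotated. Let $A=\{\max_iN_i\le m_j\}$, so that $P(A^c)\le ne^{-j}$.

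The variable $T\mathbf 1_A\mathbf 1_{|T|\le e^j}$ depends only on the test inputs, the internal randomness, and the first $nm_j$ entries of each tape. Let $t_j$ be its average over the test inputs and the internal randomness. By the Cauchy–Schwarz and Markov inequalities, its mean is within $\sqrt n\,e^{-j/2}+e^{-j}$ of $M(s)$. ∎

For $p^0,p^1\in\Delta^L$, write
$$\tilde f(\zeta)=f(p^0\cos^2\zeta+p^1\sin^2\zeta).$$
The functions $\tilde f_j$ are entire. For complex $\zeta$, each of the $L$ vectors in the argument has $\ell_1$ norm at most
$$|\cos\zeta|^2+|\sin\zeta|^2=\cosh(2\operatorname{Im}\zeta)\le e^{2(\operatorname{Im}\zeta)^2}.$$
Writing $f_j$ as a sum over label sequences, we obtain
$$|\tilde f_j(\zeta)|\le Be^{3j}\qquad\text{when }|\operatorname{Im}\zeta|\le y_j:=\sqrt{j/(Lnm_j)}.\tag{3}$$

**Lemma C.2 (Propagation).** *Let $L=1$, $f\in\mathcal Q(n,B)$, and $\tilde f=0$ on $[0,\pi/4]$.*

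*(i) If $I(\tau)=\infty$, then $\tilde f\equiv0$.*

*(ii) If $I(\tau)<\infty$ and $J\ge J_0$, then $|\tilde f(\pi/4+u)|\le Be^{-J/4}$ for $u=R(J)/(4000\sqrt n)$.*

*Proof.* Put $w_j=\min(1/2,y_j)$. We claim that, for integers $j\ge14$ and reals $b\ge\pi/4$,
$$|\tilde f|\le Be^{-j/2}\text{ on }[0,b]\quad\Longrightarrow\quad|\tilde f|\le Be^{-j/4}\text{ on }[0,b+10^{-3}w_j].\tag{4}$$

Consider the disc of centre $b$ and radius $w_j$, slit along $[b-w_j,b]$. We have $|\tilde f_j|\le2Be^{-j/2}$ on the slit and, by (3), $|\tilde f_j|\le Be^{3j}$ on the circle.

The two-constants theorem (Ransford, 1995, §4.3) bounds $\log|\tilde f_j|$ at an interior point by the average of the logarithms of these two bounds, weighted by harmonic measure. A square root maps the domain to a half-disc. This shows that the circle has harmonic measure $\frac4\pi\arctan\sqrt a$ at the point $b+aw_j$, which is below $1/21$ for $0<a\le10^{-3}$. At such points,
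$$|\tilde f_j|\le2B\exp\Big(-\frac{20}{21}\cdot\frac j2+\frac{3j}{21}\Big)=2Be^{-j/3}.$$
Thus $|\tilde f|\le3Be^{-j/3}\le Be^{-j/4}$ there, which proves (4).

Let $J\ge14$. Start from $b=\pi/4$ and apply (4) with $j=2^lJ,2^{l-1}J,\dots,J$ in turn. Since $l$ is arbitrary,
$$|\tilde f(\pi/4+u)|\le Be^{-J/4}\qquad\text{for }0\le u<10^{-3}\sum_{l\ge0}w_{2^lJ}.$$
If $I(\tau)=\infty$, the sum is infinite for every $J$ by Lemma A.1, and letting $J\to\infty$ gives (i). In case (ii), Lemma A.1(iii) shows that the sum is at least $\min\{1/2,R(J)/(2\sqrt n)\}=R(J)/(2\sqrt n)$. ∎

### C.2 Main proof

Take distinct inputs $x,x'$, and number the classes so that $\hat y(x)=3$. Use the following segments, padded with zeros if $K>3$.

| | $p^0$ | $p^1$ | $\theta$ |
|---|---|---|---|
| Bayes error | $(0.4,0.3,0.3)$ | $(0.4,0.5,0.1)$ | $0.6$ |
| regret | $(0.6,0,0.4)$ | $(0.2,0.8,0)$ | $0.2$ |

Along $p^0\cos^2\zeta+p^1\sin^2\zeta$, the function $g(x,\cdot)$ equals $\theta$ for $\zeta\in[0,\pi/4]$. At $\zeta=\pi/4+u$ with $0<u\le\pi/4$, it differs from $\theta$ by at least $0.1\sin2u>u/8$. Fix $q$ with $g(x',q)=\theta$.

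**(c)$\Rightarrow$(a), (d)$\Rightarrow$(a), and Theorem 2.2(ii).** Give $x$ and $x'$ probability $1/2$ each, with $\pi(x)=p$ and $\pi(x')=q$. Let $s^+$ and $s^-$ order the two inputs strictly and in opposite ways. Put $D(p)=M(s^+)-M(s^-)$. By Lemma C.1, $D\in\mathcal Q(n,4\sqrt n)$.

For a legitimate metric, $D(p)=0$ when $g(x,p)=\theta$. Otherwise $|D(p)|=M(G)-M(s)>0$, where $s$ is the wrong one of the two scorings. If $I(\tau)=\infty$, this contradicts Lemma C.2(i).

If $I(\tau)<\infty$, take $u$ from Lemma C.2(ii). At $\zeta=\pi/4+u$, the wrong scoring has $d_{u/8}(s)=1/4$ and loses at most $4\sqrt n\,e^{-J/4}$.

**(e)$\Rightarrow$(a).** Put $f(p)=\omega(p,q)-\omega(q,p)$. This function vanishes exactly where the Bayes error equals $\theta$. By Lemma C.2(i), it suffices to show that $f\in\mathcal Q(1,B)$ for some $B$. Constants below do not depend on $j$.

Fix $j$. For a finitely supported signed measure $\nu$ on $\Delta$, let $A\nu=\int p^{\otimes m_j}\,d\nu(p)$. Let $\mu_+,\mu_-$ be finitely supported probability measures, and put $\beta=\frac12\|A\mu_+-A\mu_-\|_1$. We first prove
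$$|\mu_+(f)-\mu_-(f)|\le C\sqrt{\beta+e^{-j}}.\tag{5}$$

Set $n=\lfloor1/(4(\beta+e^{-j}))\rfloor$. If $n<2$, then (5) follows from the boundedness of $f$. Otherwise let $S=4n^2$, and consider the following population:

- one input of probability $1/2$, with score $1$ and label distribution $q$;
- inputs $x_1,\dots,x_S$ of probability $1/(2S)$ each, with score $0$ and label distributions drawn i.i.d. from $\mu_\pm$.

Here $\kappa_\omega(s)=\frac1{4S}\sum_lf(\pi(x_l))$. By Chebyshev's inequality, the estimator on $n$ inputs is within $C/\sqrt n$ of $\mu_\pm(f)/4$ with probability greater than $3/4$.

Couple the runs under $\mu_+$ and $\mu_-$. Use the same test inputs, internal randomness and labels from $q$, and couple the first $m_j$ labels of each $x_l$ maximally. The outputs agree unless some $x_l$ is sampled twice, the coupling fails for a sampled input, or the first run has some $N_i>m_j$. These events have total probability at most
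$$n^2/S+n\beta+ne^{-j}\le1/2.$$
With positive probability, then, the outputs agree and both are accurate. This gives (5).

Now use $\sqrt{\beta+e^{-j}}\le2e^{-j/2}+e^j\beta$ and homogeneity. For every $\nu$ of total mass zero,
$$|\nu(f)|\le B\big(e^j\|A\nu\|_1+e^{-j/2}\|\nu\|_1\big).\tag{6}$$
For general $\nu$, apply this to $\nu-\nu(\Delta)\delta_q$. Since $f(q)=0$ and $|\nu(\Delta)|\le\|A\nu\|_1\le\|\nu\|_1$, inequality (6) holds for all $\nu$ once $B$ is doubled.

On a finite subset of $\Delta$, the right side of (6) is the support function of the compact convex set
$$\{p\mapsto E_pt+r(p):\ \|t\|\le Be^j,\ \|r\|\le Be^{-j/2}\},$$
where $t$ is a function of $m_j$ labels. So the restriction of $f$ belongs to this set. As the finite subset varies, the admissible $t$ form compact sets with the finite intersection property. One $t$ therefore works on all of $\Delta$, and $f\in\mathcal Q(1,B)$. ∎

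## D PROOF OF THEOREM 2.4

### D.1 Intermediate results

A smooth function is **flat** at a point if it vanishes there together with all its derivatives.

**Lemma D.1.** *Let $\tau$ be regular with $I(\tau)=\infty$. Every $f\in\mathcal Q(n,B)$ is smooth on $\Delta^L$ up to the boundary. If $f$ is flat at some point of $\Delta^L$, then $f\equiv0$.*

*Proof.* Regularity gives $C,\gamma$ such that $m_j\le Cm_k(j/k)^\gamma$ for $j\ge k$. The polynomial $f_j-f_{j-1}$ thus has degree $O(j^\gamma)$, and its norm is at most $3Be^{-j/2}$.

On a convex body, Markov's inequality states that $\|\nabla P\|\le C(\deg P)^2\|P\|$ for all polynomials $P$ (Wilhelmsen, 1974). Hence $\sum_j(f_j-f_{j-1})$ converges uniformly with all its derivatives, and $f$ is smooth.

Let $f$ be flat at $p^0$ and let $p^1$ be arbitrary. Then $\tilde f$ is flat at $0$. We bound its $k$-th derivative on $\mathbb R$. By (3) and Cauchy's estimate,
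$$|\tilde f_k^{(k)}|\le Be^{3k}k!\,y_k^{-k}\le C^kk!\,(m_k/k)^{k/2}.$$

For $j>k$, the function $\tilde f_j-\tilde f_{j-1}$ is bounded by $3Be^{-j/2}$ on $\mathbb R$ and by $2Be^{3j}$ on $|\operatorname{Im}\zeta|\le y_j$. By Hadamard's three-lines theorem, it is bounded by $3Be^{-j/3}$ on $|\operatorname{Im}\zeta|\le y_j/21$. Its $k$-th derivative on $\mathbb R$ is therefore at most
$$3Be^{-j/3}k!\,(21/y_j)^k\le C^kk!\,(m_k/k)^{k/2}(j/k)^{\gamma k/2}e^{-j/3}.$$
Since $(j/k)^{\gamma k/2}e^{-j/6}\le C^k$, summing over $j$ gives
$$|\tilde f^{(k)}|\le\big(C\sqrt{km_k}\big)^k.$$

The Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) applies to any smooth function on an interval whose $k$-th derivative is bounded by $\ell_k^k$, with $\ell_k$ increasing and $\sum1/\ell_k=\infty$. It states that such a function vanishes identically if it is flat at one point. Here $\sum_k(km_k)^{-1/2}=\infty$ by Lemma A.1. So $\tilde f\equiv0$ and $f(p^1)=0$. ∎

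**Lemma D.2.** *Let $f(u,v,z)$ be smooth near the origin, with $u,v$ real. Either of the following conditions makes $f$ flat at the origin.*

*(i) $f\cdot\max(u,v)\ge0$.*

*(ii) $f=0$ whenever $u>0$ and $v=u\log u$. In this case $f$ need only be defined for $u\ge0$.*

*Proof.* It suffices to show that the Taylor series in $(u,v)$ at $(0,0,z)$ vanishes for every small $z$, since one can then differentiate in $z$. Suppose otherwise, and let $P$ be its lowest nonzero homogeneous part, of degree $w$.

In case (i), $P\le0$ on the open third quadrant and $P\ge0$ on the other three. If $w$ is even, $P$ vanishes on the first quadrant. If $w$ is odd, it vanishes on the second. Either way $P=0$, a contradiction.

In case (ii), as $u\downarrow0$,
$$0=u^wP(1,\log u)+O(|u\log u|^{w+1}).$$
So the polynomial $P(1,\cdot)$ tends to $0$ at $-\infty$, and again $P=0$. ∎

### D.2 Main proof

**Local form of the gap.** Let $\Theta$ be $(0,1-1/K)$ for the Bayes error, $(0,1)$ for the regret, and $(0,\log K)$ for entropy and divergence. For every input $x$, the function $g(x,\cdot)$ takes each value of $\Theta$ in the interior of $\Delta$.

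Given $x,x'$, we find $p^0,q^0$ with $g(x,p^0)=g(x',q^0)\in\Theta$ near which
$$g(x',q)-g(x,p)=\pm\max(u,v)\qquad\text{or}\qquad g(x',q)-g(x,p)=\pm(v-u\log u).\tag{7}$$
Here $u,v$ are smooth, vanish at $(p^0,q^0)$, and have independent differentials. They are thus part of a local coordinate system.

*Bayes error and regret.* Let $p^0$ put mass $0.4$ on two classes $a,b\ne\hat y(x)$ and spread the rest evenly. Then $g(x,p^0)\in\Theta$. Let $q^0$ be the mixture of the uniform distribution with a vertex other than $\hat y(x')$ that matches this value. Both points are interior.

Near $q^0$, the function $g(x',\cdot)$ is affine and nonconstant. Near $p^0$, we have $\max_yp_y=\max(p_a,p_b)$. This gives the first form in (7), with $u-v=p_a-p_b$ and with $u$ depending nontrivially on $q$.

*Divergence.* Let $a$ minimize $\hat\pi_a(x)$, and let $p^0$ be $\hat\pi(x)$ conditioned on the other classes. Since $K\ge3$,
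$$g(x,p^0)=-\log(1-\hat\pi_a(x))\in\Theta.$$
Choose an interior $q^0$ with the same value. The convex function $g(x',\cdot)$ is not minimal at $q^0$, so its differential there is nonzero.

Near $p^0$, we have $g(x,p)=p_a\log p_a+g_0(p)$ with $g_0$ smooth. Take $u=p_a$ and $v=g(x',q)-g_0(p)$. This gives the second form in (7), and the domain is locally $\{u\ge0\}$.

*Entropy.* Use $H(p)=\log K-\mathrm{KL}(p\Vert\text{uniform})$ and the previous case.

**Swapping two neighbours.** Fix an input distribution on $L$ points. If $L=1$, all scorings are concordant, so assume $L\ge2$. Let $s,s'$ be scorings without ties whose orders differ by exchanging two neighbours $x,x'$, with $s(x)<s(x')$. View $D=M(s)-M(s')$ as a function on $\Delta^L$. It belongs to $\mathcal Q(n,4\sqrt n)$ by Lemma C.1.

Assign $p^0,q^0$ to $x,x'$. Assign interior distributions to the other inputs so that all remaining pairs are strictly ordered by the ground truth as they are by $s$. This is possible because $\Theta$ is open.

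Near this configuration, $s$ is concordant when the gap (7) is nonnegative, and $s'$ is concordant when it is nonpositive. By properness, $D$ times the gap is nonnegative, and $D=0$ where the gap vanishes. Lemma D.2, applied to $\pm D$, shows that $D$ is flat at the configuration. By Lemma D.1, $D\equiv0$ on $\Delta^L$.

Any two scorings without ties are joined by a chain of such exchanges; for two scorings with the same order, exchange one pair twice. They therefore have the same value of $M$. ∎

## E PROOF OF COROLLARY 3.1

Suppose $I(\tau)<\infty$. Apply Appendix B.2 to the ground truth $\operatorname{dist}(\cdot,\mathcal H)$, simulating the labels of the first input from a fixed element of $\mathcal H$. This gives a statistic $W$ with $|W|\le1$ whose mean is zero on $\mathcal H$ and positive elsewhere. Rejecting with probability $\alpha+\min(\alpha,1-\alpha)W$ proves (i). The same procedure with two classes and $\mathcal H=[0,\frac12]$ is a factory as in (ii).

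Suppose $I(\tau)=\infty$. By the proof of Lemma C.1, the output probability of a test or factory, minus a constant, belongs to some $\mathcal Q(1,B)$. Lemma C.2(i), with $p=\sin^2\zeta$, rules out (ii).

For (i), take $\mathcal H=\{p:\max_yp_y\le0.4\}$. By continuity, the power of a strictly unbiased test equals $\alpha$ on the boundary of $\mathcal H$ in $\Delta$. This boundary contains the first half of the Bayes error segment of Appendix C.2. By Lemma C.2(i), the power also equals $\alpha$ at the endpoint $p^1$. Since $p^1\notin\mathcal H$, this contradicts strict unbiasedness. ∎
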